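# Convergent Bregman Kernels for Convex and Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence of the iterates of interior proximal and gradient methods built on a Bregman distance. We show that every open convex set in $\mathbb R^n$ carries a kernel for which the proximal iterates converge on every solvable convex problem whose objective is finite at some interior point, provided the sum $\sigma_k$ of the stepsizes tends to infinity. The same holds for the gradient method under the usual smoothness and stepsize conditions. For any prescribed $\omega$ increasing to infinity, the kernel can be chosen to give the efficiency estimate $O(\omega(\sigma_k)/\sigma_k)$. On the cone of positive semidefinite matrices of order at least three, the factor $\omega$ cannot be removed by any Legendre kernel that is strictly convex and continuous on its domain. If such a kernel has an $O(1/\sigma_k)$ estimate that is uniform over objectives and stepsizes, in particular if it is finite on the closed cone, then its proximal iterates fail to converge for some $C^\infty$ convex objective and some starting point. Among products of half-lines, second order cones, and semidefinite cones, convergence and the uniform estimate are compatible exactly for an orthant times at most one second order cone.

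**Key words.** convex optimization, Bregman distances, interior proximal methods, mirror descent, semidefinite programming, convergence of iterates

**AMS subject classifications.** 90C25, 90C22, 65K05

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, open, and convex, and let $f$ be a proper, lower semicontinuous (lsc) convex function with $\operatorname{dom}f\cap C\ne\emptyset$. We are concerned with the problem

$$\text{(P)}\qquad f_*=\min\{f(x)\mid x\in\overline C\},$$

whose solution set $X_*$ is assumed to be nonempty. A kernel $h$ whose gradient blows up at the boundary of $C$ defines a Bregman distance $D_h$ and two methods whose iterates stay in $C$. These are the interior proximal algorithm

$$x^k=\operatorname{argmin}\{\lambda_kf(x)+D_h(x,x^{k-1})\}\tag{1.1}$$

and the interior gradient method, or mirror descent,

$$x^k=\operatorname{argmin}\{\lambda_k\langle\nabla f(x^{k-1}),x\rangle+D_h(x,x^{k-1})\}.\tag{1.2}$$

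Put $\sigma_k=\lambda_1+\dots+\lambda_k$ and suppose that $\sigma_k\to\infty$. The Euclidean proximal method, which is not interior, has two properties on every convex set: $f(x^k)-f_*=O(1/\sigma_k)$, and $\{x^k\}$ converges. We ask on which sets $C$ a kernel can be chosen so that the interior methods keep the second property, or both.

### 1.1. Motivation and related works

Since Bregman [5], convergence of the whole sequence has usually been derived from the condition

$$x^k\to u\in\overline C\quad\Longrightarrow\quad D_h(u,x^k)\to0;\tag{1.3}$$

see [3, 6, 7]. Auslender and Teboulle [2] arranged interior methods in three classes $\mathcal F(C)\supset\mathcal F(\overline C)\supset\mathcal F_+(\overline C)$. The first gives convergence of the values. The second, which for Bregman distances requires $h$ to be finite on $\overline C$, adds the $O(1/\sigma_k)$ estimate. The third requires (1.3) as well and adds convergence of the iterates. Their semidefinite and second order cone examples all stop short of the third class. For the matrix entropy, the failure of (1.3) had been observed in [11].

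Pauwels [14] showed that this difficulty lies with the set. If $\overline C$ is compact and $h$ is a Legendre function continuous on $\overline C$, then (1.3) holds if and only if $\overline C$ is a polytope. This rules out the classical proof on curved sets, but it does not decide whether the iterates converge. Bolte and Pauwels [4] constructed a Legendre function on a square for which (1.2) fails to converge, although other kernels on the same square are convergent. On the positive side, Kaplan and Tichatschke [12] treated certain nonpolyhedral sets, including those described by linear and strictly convex constraints. For recent work on iterate convergence of Bregman methods, see also [8, 9].

To our knowledge, no kernel on the semidefinite cone of order at least three was known to give convergent iterates for all convex objectives. Nor was any obstruction known that applies to all the kernels finite on that cone.

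### 1.2. Main contributions and summary of results

Section 2 collects the basic estimates. In section 3 we show that *every* open convex set has a convergent kernel, namely

$$h(x)=\rho(x)^{-(1+\|x\|^2)},$$

where $\rho$ is a smooth concave function with values in $(0,e^{-3}]$ that vanishes at the boundary (Theorem 3.1). This kernel is infinite on the boundary, so it belongs only to the weakest of the three classes of [2]. In place of (1.3) it has a selection property: when all solutions lie on the boundary, the iterates converge to the one of least norm. In that case the iterates of the accelerated method of [2] converge too (Theorem 3.3). The loss in the efficiency estimate can be made to grow as slowly as one wishes (Theorem 3.2). Least norm selection is familiar from Tikhonov regularization [1], but here the objective is not perturbed. Exponential concavity of barriers, one of our ingredients, is used to derive rates for mirror descent in [10].

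In section 4 we prove that on the semidefinite cone of order at least three, and on a product of two second order cones, *no* kernel that is finite on the closed cone is convergent (Theorem 4.1). The same is true on compact bases of these cones. The objective can be taken $C^\infty$, and the stepsizes can be prescribed in advance.

In section 5 we show that a uniform $O(1/\sigma_k)$ estimate forces enough finiteness for this obstruction to apply. We also prove convergence for finite kernels when there is only one second order cone. This determines the standard cones of conic optimization on which the two Euclidean properties can be had together (Theorem 5.1).

Throughout, "kernel" has the meaning of Definition 2.1, which follows [2, section 3.1]. The negative results concern Bregman distances, not the other proximal distances allowed in [2]. We claim no rate for the convergence of the iterates.

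### 1.3. Notation

Terminology is that of [15], and $\|\cdot\|$ is the Euclidean norm. We write $\delta_S$ for the indicator of a set $S$, $\operatorname{ri}S$ for its relative interior, $h^*$ for the conjugate of $h$, and $t_+=\max\{t,0\}$. Linear functions are identified with their gradients. The cone of positive semidefinite matrices of order $m$ is $S^m_+$.

## 2. Kernels and basic estimates

**Definition 2.1.** *A kernel for $C$ is a proper lsc convex function $h$ with $C\subset\operatorname{dom}h\subset\overline C$ that is differentiable on $C$, satisfies $\operatorname{dom}\partial h=C$, and is strictly convex and continuous on $\operatorname{dom}h$.*

For $x\in C$ let

$$\ell_x(u)=h(x)+\langle\nabla h(x),u-x\rangle,\qquad D_h(u,x)=h(u)-\ell_x(u).$$

We work mostly with $\ell_x(u)$, which is finite even when $h(u)=+\infty$. The three point identity of [7] becomes

$$\ell_y(u)-\ell_x(u)=D_h(y,x)+\langle\nabla h(y)-\nabla h(x),u-y\rangle\qquad(x,y\in C,\ u\in\mathbb R^n).\tag{2.1}$$

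To treat (1.1) and (1.2) together, write $f=f_1+f_2$ with $f_1,f_2$ proper, lsc, and convex. Starting from $x^0\in C$, with $\lambda_k>0$ and $\sigma_k\to\infty$, let

$$x^k=\operatorname{argmin}\{\lambda_kf_1(x)+\lambda_k\langle\nabla f_2(x^{k-1}),x\rangle+D_h(x,x^{k-1})\}.\tag{2.2}$$

We consider two cases.

**Interior proximal algorithm (IPA).** Here $f_2=0$.

**Interior gradient method (IGM).** Here $h$ is $\kappa$-strongly convex on $C$, $f_2$ has an $L$-Lipschitz gradient on $C$, and $\lambda_kL\le\kappa$. Affine constraints can be placed in $f_1$.

The function $D_h(\cdot,x)$ is lsc and convex with a unique minimizer, so it is level bounded. Hence (2.2) has a unique solution in both cases. By [15, Theorem 23.8] this solution lies in $\operatorname{dom}\partial h=C$. The next three lemmas are standard, and we include the short proofs.

**Lemma 2.1.** *For IPA and IGM, and for all $u\in\overline C$,*

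$$\lambda_k(f(x^k)-f(u))\le\ell_{x^k}(u)-\ell_{x^{k-1}}(u).\tag{2.3}$$

*Consequently,*

$$f(x^k)-f(u)\le D_h(u,x^0)/\sigma_k.\tag{2.4}$$

*Moreover, $f(x^k)\to f_*$, all limit points of $\{x^k\}$ lie in $X_*$, and $\ell_{x^k}(u)$ is nondecreasing in $k$ for each $u\in X_*$.*

*Proof.* For some $g\in\partial f_1(x^k)$ we have $\lambda_k(g+\nabla f_2(x^{k-1}))=\nabla h(x^{k-1})-\nabla h(x^k)$. Convexity and the descent lemma give, with $L=0$ for IPA,

$$f(x^k)-f(u)\le\langle g+\nabla f_2(x^{k-1}),x^k-u\rangle+\tfrac L2\|x^k-x^{k-1}\|^2.$$

Multiplying by $\lambda_k$ and using (2.1) proves (2.3). The choice $u=x^{k-1}$ shows that $f(x^k)$ is nonincreasing, and summation gives (2.4). The remaining statements follow because $\inf_Cf=f_*$ and $f$ is lsc. □

**Lemma 2.2.** (i) *For each compact $\mathcal N\subset C$ and $\varepsilon>0$ there is $\delta>0$ such that $z\in\mathcal N$, $x\in C$, and $D_h(z,x)\le\delta$ imply $\|x-z\|\le\varepsilon$.*

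(ii) *If $X_*\cap C\neq\emptyset$, every bounded sequence generated by IPA or IGM converges to a point of $X_*\cap C$.*

*Proof.* (i) For small $\varepsilon$, the function $D_h$ is continuous and positive on the compact set of pairs $(z,x)$ with $z\in\mathcal N$ and $\|x-z\|=\varepsilon$. By (2.1), $D_h(z,\cdot)$ is nondecreasing along rays issuing from $z$.

(ii) Let $z\in X_*\cap C$. The numbers $\ell_{x^k}(z)$ are bounded below, while $\ell_{x^k}\le h$ on a ball around $z$. Thus $\{\nabla h(x^k)\}$ is bounded, and any limit point $\bar x$ of $\{x^k\}$ lies in $X_*\cap\operatorname{dom}\partial h=X_*\cap C$. The sequence $D_h(\bar x,x^k)$ is nonincreasing and has a subsequence tending to zero. Now apply (i). □

The last lemma is a local form of a basic fact on epiconvergence [16, Chapter 7].

**Lemma 2.3.** *Let $\Psi_j$ be proper, lsc, and convex, and let $\Psi$ have a unique minimizer $z$, with $\Psi(z)$ finite. Suppose that $\liminf\Psi_j(x_j)\ge\Psi(x)$ whenever $x_j\to x$ with $x$ near $z$, and that $\Psi_j(z_j)\to\Psi(z)$ for some $z_j\to z$. Then $\Psi_j$ has minimizers for large $j$, they converge to $z$, and $\min\Psi_j\to\Psi(z)$.*

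*Proof.* Fix a small sphere centered at $z$. By compactness, $\Psi_j>\Psi_j(z_j)$ on this sphere for large $j$. By convexity and lower semicontinuity, $\Psi_j$ then attains its minimum, and only inside the sphere. The two hypotheses give the convergence of the values. □

In particular, consider (1.1) or (1.2) with a $C^1$ convex objective on $\mathbb R^n$, under the assumptions of IPA or IGM. By induction on $k$, each iterate $x^k$ depends continuously on $f$ with respect to uniform convergence of gradients.

**Definition 2.2.** *A kernel is* convergent *if IPA produces a convergent sequence for every problem* (P)*, every $x^0\in C$, and all stepsizes with $\sigma_k\to\infty$.*

*Let $\omega:(0,\infty)\to[1,\infty)$ be nondecreasing. A kernel has* efficiency $\omega$ *if for all $u\in\overline C$ and $x^0\in C$ there is $H(u,x^0)<\infty$ such that IPA satisfies*

$$f(x^k)-f_*\le H(u,x^0)\,\omega(\sigma_k)/\sigma_k\qquad(k\ge1)$$

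*for all stepsizes and all problems* (P) *with $u\in X_*$ and $f(x^0)-f_*\le1$.*

Efficiency $1$ is the uniform $O(1/\sigma_k)$ estimate. By (2.4), it holds whenever $\operatorname{dom}h=\overline C$.

## 3. A convergent kernel on every convex set

### 3.1. The kernel and its selection property

Let $\rho:C\to(0,e^{-3}]$ be a concave $C^2$ function that tends to zero at every boundary point of $C$.

Such functions always exist. If $C=\mathbb R^n$, take a constant. Otherwise $C$ has a self-concordant barrier [13, Theorem 2.5.1]. In particular, there is a convex $C^2$ function $B$ that tends to $+\infty$ at the boundary and satisfies $\nabla B\nabla B^T\preceq\nu\nabla^2B$ for some $\nu>0$. This inequality says that $r=\exp(-B/\nu)$ is concave. We may then take $\rho=\varphi(r)$, where $\varphi:(0,\infty)\to(0,e^{-3}]$ is any increasing concave $C^2$ function with $\varphi(0+)=0$.

Set $F=-\log\rho$ and $q(x)=1+\|x\|^2$, and define

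$$h(x)=\rho(x)^{-q(x)}=e^{q(x)F(x)}\quad\text{for }x\in C,\qquad h(x)=+\infty\quad\text{otherwise}.\tag{3.1}$$

**Proposition 3.1.** *The function* (3.1) *is a strongly convex kernel for $C$.*

*Proof.* Concavity of $\rho$ means that $\nabla^2F\succeq\nabla F\nabla F^T$. For a direction $d$ put $a=\langle\nabla F(x),d\rangle$. Since $F\ge3$,

$$\langle\nabla^2(qF)(x)d,d\rangle\ge qa^2+4a\langle x,d\rangle+2F\|d\|^2\ge\Big(2F-\frac{4\|x\|^2}{q}\Big)\|d\|^2\ge2\|d\|^2.$$

Hence $\nabla^2h\succeq h\nabla^2(qF)\succeq2I$ on $C$. Since $h\ge1/\rho$, it tends to $+\infty$ at the boundary, and so it is lsc with $\operatorname{dom}\partial h=C$. □

The next lemma takes the place of (1.3).

**Lemma 3.1.** *Let $u\in\overline C$, $\Lambda\ge0$, and $A=\{x\in C\mid\ell_x(u)\ge-\Lambda\}$. Then $A$ is bounded, and every boundary point $\bar x$ of $C$ in the closed convex hull of $A$ satisfies*

$$\|\bar x\|^2+\|\bar x-u\|^2\le\|u\|^2.\tag{3.2}$$

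*Proof.* Since $\rho$ is concave and positive, $\rho(x)+\langle\nabla\rho(x),u-x\rangle\ge0$. Equivalently, $\langle\nabla F(x),u-x\rangle\le1$. From $\nabla h=h\,(q\nabla F+2Fx)$ we obtain

$$\ell_x(u)\le h(x)\big[\,2+\|x\|^2-2F(x)\langle x,x-u\rangle\,\big].$$

As $h\ge1$, the bracket is at least $-\Lambda$ for $x\in A$. Thus

$$\|x\|^2+\|x-u\|^2-\|u\|^2\le\frac{2+\Lambda+\|x\|^2}{F(x)}\qquad(x\in A).$$

Because $F\ge3$, the set $A$ is bounded. Hence, for some constant $\Lambda'>0$,

$$\|x\|^2+\|x-u\|^2-\|u\|^2\le\Lambda'/F(x)\qquad(x\in A).\tag{3.3}$$

The function $t\mapsto1/\log(1/t)$ is increasing and concave on $(0,e^{-2})$, so $1/F$ is concave on $C$. Therefore (3.3) holds on the convex hull of $A$. Its right-hand side tends to zero at the boundary, which gives (3.2). □

### 3.2. Convergence and efficiency

**Theorem 3.1.** *Let $C$ be any nonempty open convex set and let $h$ be given by* (3.1)*. Every sequence generated by IPA or IGM converges to a solution of* (P)*. If $X_*\cap C=\emptyset$, the limit is the solution of least norm.*

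*Proof.* Let $u$ be the element of least norm of the closed convex set $X_*$. By Lemma 2.1, $\ell_{x^k}(u)\ge\ell_{x^0}(u)$, so $\{x^k\}$ is bounded by Lemma 3.1. If $X_*$ meets $C$, apply Lemma 2.2(ii). Otherwise every limit point $\bar x$ lies in $X_*$ and on the boundary of $C$. Then $\|\bar x\|\ge\|u\|$, and (3.2) gives $\bar x=u$. □

**Theorem 3.2.** *Let $\omega:(0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. On every nonempty open convex set, $\rho$ can be chosen so that the convergent kernel* (3.1) *has efficiency $\omega$.*

*Proof.* We may assume that $C\ne\mathbb R^n$. The function $m(t)=1/(1+\log\omega(1/t))$ is nondecreasing, is at most $1$, and tends to $0$ with $t$. Choose $1=t_0>t_1>\cdots$ tending to $0$ with $m(t_j)\le2^{-j}$, and put

$$\varphi(t)=e^{-3}\sum_{j\ge1}2^{-j}\frac t{t+t_j}.$$

This function is smooth, increasing, and concave on $(0,\infty)$, with $\varphi(0+)=0$ and $\varphi\le e^{-3}$. On $[t_j,t_{j-1}]$, the $j$th term alone gives $\varphi\ge e^{-3}m/4$. Let $\rho=\varphi(r)$, with $r$ as in section 3.1.

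Fix $u\in\overline C$ and $x^0\in C$, and put $u_t=(1-t)u+tx^0$ for $0<t\le1$. By concavity,

$$\rho(u_t)\ge\varphi(tr(x^0))\ge\min\{1,r(x^0)\}\,\varphi(t).$$

With $Q=\max\{q(u),q(x^0)\}$, it follows that $h(u_t)$ is at most a constant times $(1+\log\omega(1/t))^Q$. Hence there is $H'=H'(u,x^0)$ such that

$$D_h(u_t,x^0)\le H'\omega(1/t)\qquad(0<t\le1).\tag{3.4}$$

Now suppose that $u\in X_*$ and $f(x^0)-f_*\le1$. Then $f(u_t)-f_*\le t$. If $\sigma_k\ge1$, apply (2.4) at $u_t$ with $t=1/\sigma_k$ to get

$$f(x^k)-f_*\le(1+H')\,\omega(\sigma_k)/\sigma_k.$$

If $\sigma_k<1$, the same bound follows from $f(x^k)\le f(x^0)$. □

### 3.3. The accelerated method

Let $f$ have an $L$-Lipschitz gradient on $C$, with $L>0$. Let $\mathcal V$ be an affine subspace meeting $C$, and suppose that $f$ attains its minimum $f_*$ over $\overline C\cap\mathcal V$. The improved interior gradient algorithm (IGA) of [2, section 5] starts from $z^0=x^0\in C\cap\mathcal V$ and $c_0>0$. With $\kappa$ a modulus of strong convexity of $h$, it defines $\alpha_k\in(0,1)$ and $c_{k+1}$ by $L\alpha_k^2=\kappa c_{k+1}$ and $c_{k+1}=(1-\alpha_k)c_k$, and sets

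$$\begin{aligned}
y^k&=(1-\alpha_k)x^k+\alpha_kz^k,\\
z^{k+1}&=\operatorname{argmin}\{\alpha_k\langle\nabla f(y^k),z\rangle+c_{k+1}D_h(z,z^k)\mid z\in\mathcal V\},\\
x^{k+1}&=(1-\alpha_k)x^k+\alpha_kz^{k+1}.
\end{aligned}$$

By [2, Lemma 5.3], $c_k=O(k^{-2})$.

**Theorem 3.3.** *With the kernel of Theorem 3.2, IGA satisfies $f(x^k)-f_*=O(\omega(k^2)/k^2)$. If no minimizer of $f$ over $\overline C\cap\mathcal V$ lies in $C$, then $\{x^k\}$ converges to the minimizer of least norm.*

*Proof.* Let $v\in\overline C\cap\mathcal V\cap\operatorname{dom}f$. The descent lemma, convexity of $f$, and strong convexity of $h$ give

$$f(x^{k+1})\le(1-\alpha_k)f(x^k)+\alpha_kf(v)+\alpha_k\langle\nabla f(y^k),z^{k+1}-v\rangle+c_{k+1}D_h(z^{k+1},z^k).$$

By the optimality condition for $z^{k+1}$ and (2.1), the last two terms add up to $c_{k+1}(\ell_{z^{k+1}}(v)-\ell_{z^k}(v))$. Therefore

$$\frac{f(x^k)-f(v)}{c_k}-\ell_{z^k}(v)\quad\text{is nonincreasing in }k.$$

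Let $u$ be the minimizer of least norm. Taking $v=u_t$ with $t=k^{-2}$ and using (3.4) gives the rate. Taking $v=u$ shows that $\ell_{z^k}(u)$ is bounded below. Each $x^k$ is a convex combination of $z^0,\dots,z^k$, so Lemma 3.1 applies to $\{x^k\}$ and its limit points. We conclude as in Theorem 3.1. □

### 3.4. Application examples

A convenient choice is $\varphi(t)=1/(21+\log(1+1/t))$. It is concave, being the composition of the increasing concave functions $t\mapsto t/(1+t)$ and $s\mapsto1/(21-\log s)$. With this choice, the proof of Theorem 3.2 gives the estimate $O((\log\sigma_k)^Q/\sigma_k)$.

**A. Semidefinite programming.** With $r(x)=(\det x)^{1/m}$ on the interior of $S^m_+$, we obtain the convergent kernel

$$h(x)=\Big(21+\log\big(1+(\det x)^{-1/m}\big)\Big)^{1+\operatorname{tr}x^2}.$$

Here $\nabla h(x)=ax-bx^{-1}$, where the positive scalars $a,b$ depend only on $\det x$ and $\operatorname{tr}x^2$. The solution of $\nabla h(x)=y$ therefore has the form

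$$x=\frac1{2a}\Big(y+\sqrt{y^2+4abI}\Big).$$

A step of (1.2) requires one eigendecomposition and the solution of two scalar equations for $a$ and $b$.

**B. Products of cones.** Let $B$ be the standard logarithmic barrier of a product of half-lines, second order cones, and semidefinite cones. Then $\nabla h(x)=ax+b\nabla B(x)$, with positive scalars depending only on $\|x\|$ and $B(x)$. For given $a$ and $b$, the equation $ax+b\nabla B(x)=y$ splits into the equations solved in closed form in [2, section 4.2.3]. Again only two scalars remain to be found.

## 4. Conic optimization: Nonconvergence for finite kernels

### 4.1. Preliminaries

After a linear change of variables, the second order (Lorentz) cone of dimension $p\ge3$ is

$$L^p=\{(t,v,\gamma)\in\mathbb R\times\mathbb R^{p-2}\times\mathbb R\mid t\ge0,\ \gamma\ge0,\ t\gamma\ge\|v\|^2\}.$$

Note that $S^2_+=L^3$. A *standard cone* $K$ is a finite product of half-lines, cones $L^p$ with $p\ge3$, and cones $S^m_+$ with $m\ge3$. We call $K$ *elementary* if it has no factor of the third kind and at most one of the second.

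From now on, $\overline C$ is either a standard cone $K$ or a compact base $\{x\in K\mid\langle\mathbf e,x\rangle=1\}$, where $\mathbf e$ is interior to the dual cone. A base is regarded as a full-dimensional subset of its affine hull.

Suppose that $K$ is not elementary. Then $K=S^m_+\times K'$ or $K=L^{p_1}\times L^{p_2}\times K'$, where $K'$ may be absent. Let $\Sigma$ be the set of points of $\overline C$ whose component in $K'$ is interior and

- in the first case, whose matrix component has rank $m-1$;
- in the second case, whose two Lorentz components are nonzero boundary points.

The set $\Sigma$ is locally compact.

**Theorem 4.1.** *Let $K$ be a nonelementary standard cone and let $\overline C$ be $K$ or a compact base of $K$. Let $h$ be a kernel that is finite on a nonempty relatively open subset $\Sigma_0$ of $\Sigma$, as is the case when $\operatorname{dom}h=\overline C$. Let stepsizes $\lambda_k>0$ with $\sigma_k\to\infty$ be given.*

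(i) *There are $x^0\in C$ and a $C^\infty$ convex function $f$ on the whole space, with $X_*$ nonempty and compact, for which the sequence* (1.1) *is bounded and does not converge.*

(ii) *If moreover $h$ is strongly convex on bounded convex subsets of $C$ and $\sup\lambda_k<\infty$, there are such $x^0$ and $f$ for which the sequence* (1.2) *is well defined, bounded, and does not converge.*

*In both cases the Lipschitz constants of $f$ and $\nabla f$ can be taken arbitrarily small.*

The proof occupies the rest of this section. We first show that, along a level set of $h^*$, the point at which one arrives on a face depends on the direction in which $\nabla h$ goes to infinity. We then build an objective that keeps $h^*(\nabla h(x^k))$ almost constant while this direction oscillates.

Fix a point of $\Sigma_0$. Using an automorphism of $K$, choose coordinates in which its matrix component has a zero last row, or in which its two Lorentz components are $(t_i,0,0)$. Define functions $c$, $w=(w_1,w_2)$, and $M$ as follows.

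- In the first case, $c=x_{mm}$, $w_i=x_{im}$, and $M$ is the leading $2\times2$ block of the matrix component.
- In the second case, $c=\gamma_1+\gamma_2$, $w_i$ is the first coordinate of $v_i$, and $M=\operatorname{diag}(t_1,t_2)$.

Let $\Phi=\{x\in\overline C\mid c(x)=0\}$. The chosen point belongs to $\operatorname{ri}\Phi\subset\Sigma$, and the following properties hold.

**(G1)** The matrix $N(x)=\begin{pmatrix}M(x)&w(x)\\w(x)^T&c(x)\end{pmatrix}$ is positive semidefinite for $x\in\overline C$. Moreover, $w=0$ on $\Phi$ and $c>0$ on $C$.

**(G2)** $M_{11}>0$ on $\operatorname{ri}\Phi$, and at some point of $\Phi$ one has $M_{11}=M_{12}=0<M_{22}$.

**(G3)** For $P\in\operatorname{ri}\Phi$ and $d\in\mathbb R^2$ there are $P[d]\in\Sigma$ and $\theta(d)>0$ with

$$w(P[d])=\theta(d)M(P)d,\qquad c(P[d])=\theta(d)\,d^TM(P)d,$$

such that $P[d]\to P$ and $\theta(d)\to1$ as $d\to0$.

To obtain (G3) in the first case, replace the matrix component $X$ of $P$ by $JXJ^T$, where $J$ is the identity with its entries $(m,1)$ and $(m,2)$ changed to $d_1$ and $d_2$. In the second case, replace $(t_i,0,0)$ by $(t_i,(t_id_i,0,\dots,0),t_id_i^2)$. For a cone take $\theta=1$. For a base, $\theta(d)$ is the factor that scales the resulting point back into it.

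The restriction of $h$ to the affine hull of $\Phi$ is convex, and finite on the relatively open set $\Sigma_0\cap\operatorname{ri}\Phi$. It is therefore differentiable at some point of that set. We take this point as the origin. Then $c,w_1,w_2$ are linearly independent linear functions, and $M$ is affine.

For part (ii) we replace $h$ by $h+(\|x\|^2-1)_+^2$, which is a strongly convex kernel. The sequence constructed below stays in the open unit ball, where the gradient is unchanged. It is therefore also the sequence (1.2) of the original kernel.

Finally, adding an affine function to $h$ changes neither method. We may thus assume that

$$h=\psi+M_{11},\qquad\psi(0)=0,\qquad\psi|_\Phi\ \text{has derivative zero at }0.\tag{4.1}$$

By strict convexity, $\psi>0$ on $\Phi\setminus\{0\}$.

### 4.2. A limit problem on the face

For $b\in\mathbb R^2$ write $b\cdot w=b_1w_1+b_2w_2$. For $x\in C$ and $\beta\in\mathbb R^2$ define

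$$\mathcal E(x)=h^*(\nabla h(x)),\qquad G_\beta=h-\beta^TM\beta+\delta_\Phi.$$

Let $a^1=(1,0)$.

**Lemma 4.1.** *There is a closed disc $\mathcal B$ centered at $a^1$ with the following properties.*

(i) *For $\beta\in\mathcal B$, the function $G_\beta$ has a unique minimizer $P(\beta)$, and $\|P(\beta)\|<1$. The maps $\beta\mapsto P(\beta)$ and $\beta\mapsto E(\beta):=-\min G_\beta$ are continuous, with $P(a^1)=0$ and $E(a^1)=0$.*

(ii) *Let $T_j\to\infty$ and $\beta_j\to\beta$ in $\mathcal B$. For large $j$ there is a unique $x_j\in C$ with $\nabla h(x_j)=2\sqrt{T_j}\,\beta_j\cdot w-T_jc$. Moreover,*

$$x_j\to P(\beta),\qquad\mathcal E(x_j)\to E(\beta),\qquad\frac{a\cdot w(x_j)}{c(x_j)}\to+\infty\quad\text{for each }a\in\mathcal B.$$

*Proof.* (i) The function $G_{a^1}=\psi+\delta_\Phi$ has the unique minimizer $0$. Lemma 2.3 and strict convexity give existence, uniqueness, and continuity for $\beta$ near $a^1$. By (G2), we can take $\mathcal B$ so small that, for all $a,\beta\in\mathcal B$,

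$$P(\beta)\in\Sigma_0\cap\operatorname{ri}\Phi,\qquad\|P(\beta)\|<1,\qquad a^TM(P(\beta))\beta>0.$$

(ii) Put $v_j=(\beta_j,-\sqrt{T_j})\in\mathbb R^3$ and

$$\Psi_j=h+T_jc-2\sqrt{T_j}\,\beta_j\cdot w=h-\beta_j^TM\beta_j+v_j^TNv_j.\tag{4.2}$$

Let $z_j\to z\in\overline C$. If $c(z)>0$, the first expression shows that $\Psi_j(z_j)\to+\infty$. If $c(z)=0$, the second expression and (G1) give $\liminf\Psi_j(z_j)\ge G_\beta(z)$.

Write $P=P(\beta)$ and take $z_j=P[\beta_j/\sqrt{T_j}]$. These points tend to $P$ and eventually lie in $\Sigma_0\subset\operatorname{dom}h$, so $h(z_j)\to h(P)$. By (G3), $\Psi_j(z_j)\to G_\beta(P)$.

Lemma 2.3 now shows that $\Psi_j$ has a minimizer $x_j\to P$. This minimizer is unique, lies in $\operatorname{dom}\partial h=C$, and is characterized by the stated equation. Also $\mathcal E(x_j)=-\min\Psi_j\to E(\beta)$.

Since $h$ is lsc, (4.2) implies that $v_j^TN(x_j)v_j\to0$. The Cauchy–Schwarz inequality for the form $N(x_j)$ gives, for every $a\in\mathbb R^2$,

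$$\big|a^TM(x_j)\beta_j-\sqrt{T_j}\,a\cdot w(x_j)\big|^2\le\big(a^TM(x_j)a\big)\,\big(v_j^TN(x_j)v_j\big)\to0.$$

Thus $\sqrt{T_j}\,w(x_j)\to M(P)\beta$, and then $T_jc(x_j)\to\beta^TM(P)\beta$. The last assertion follows because $a^TM(P)\beta>0$ for $a\in\mathcal B$. □

Given $a^2=(1,s)$ with $s>0$, and given $\eta,R>0$, let $\mathcal W$ be the set of $x\in C$ such that $|\mathcal E(x)|\le\eta$ and

$$\nabla h(x)=2(\alpha_1a^1+\alpha_2a^2)\cdot w-Tc,\qquad\alpha_1,\alpha_2\ge0,\quad\alpha:=\alpha_1+\alpha_2\ge R,\quad T\in\mathbb R.\tag{4.3}$$

The coefficients are linear functions of $\nabla h(x)$. Extending these linear functions to the whole space, we regard $\alpha_1,\alpha_2,\alpha$ as continuous functions on $C$. Put

$$\mathcal W_{R'}=\{x\in\mathcal W\mid\alpha(x)\le R'\},\qquad\xi_i(x)=\frac{2a^i\cdot w(x)}{c(x)}\quad(i=1,2).$$

**Lemma 4.2.** *The numbers $s,\eta,R$ can be chosen so that the following hold.*

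(i) *$\mathcal W$ lies in the open unit ball and contains a point $x^0$ with $\alpha(x^0)=R$ and $|\mathcal E(x^0)|<\eta$. Each $\mathcal W_{R'}$ is a compact subset of $C$.*

(ii) *$\xi_1(x)$ and $\xi_2(x)$ tend to $+\infty$ as $\alpha(x)\to\infty$ with $x\in\mathcal W$.*

(iii) *There are disjoint compact sets $Z_1,Z_2$ such that any sequence in $\mathcal W$ along which $\alpha\to\infty$ and $\alpha_i/\alpha\to1$ has all its limit points in $Z_i$.*

*Proof.* On $\Phi$ we have $G_{ta^1}=\psi+(1-t^2)M_{11}$. Hence, for $t$ near $1$, the number $E(ta^1)$ has the sign of $t-1$. Fix $t_-<1<t_+$ close to $1$. Then choose $s$ so small that, for all $a$ in the segment $[a^1,a^2]$,

$$ta\in\mathcal B\quad(t_-\le t\le t_+),\qquad E(t_-a)<0<E(t_+a).$$

Define

$$Z_i=\{P(ta^i)\mid t_-\le t\le t_+,\ |E(ta^i)|\le\eta\}.$$

For $\eta=0$ we have $Z_1=\{0\}$, and we claim that $0\notin Z_2$. Otherwise, for some $t$, the function $\psi+M_{11}-t^2(a^2)^TMa^2$ attains the minimum value $0$ over $\Phi$ at the point $0\in\operatorname{ri}\Phi$. By (4.1), the affine function $M_{11}-t^2(a^2)^TMa^2$ then vanishes on $\Phi$, contrary to (G2). By compactness, $Z_1$ and $Z_2$ remain disjoint for small $\eta>0$. Fix such an $\eta$, also so small that $E(t_-a)<-2\eta$ and $E(t_+a)>2\eta$ for all $a\in[a^1,a^2]$.

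Since $\mathcal B$ is compact, the limits in Lemma 4.1(ii) are uniform in $\beta$. Write $\alpha_1a^1+\alpha_2a^2=\alpha a$ with $a\in[a^1,a^2]$. The function $T\mapsto h^*(2\alpha a\cdot w-Tc)$ is nonincreasing, because $c\ge0$ on $\operatorname{dom}h$. If $R$ is large and $\alpha\ge R$, this function exceeds $\eta$ at $T=\alpha^2/t_+^2$ and is below $-\eta$ at $T=\alpha^2/t_-^2$.

Every point of $\mathcal W$ therefore has $T=\alpha^2/t^2$ for some $t\in[t_-,t_+]$, and Lemma 4.1 applies to it with $\beta=ta$. This proves (ii), (iii), and, for large $R$, the inclusion of $\mathcal W$ in the open unit ball.

The point $x^0$ is obtained from $\beta=a^1$ and $T=R^2$, again with $R$ large. On $\mathcal W_{R'}$ both $x$ and $\nabla h(x)$ are bounded, so the closure of this set lies in $\operatorname{dom}\partial h=C$. It is closed in $C$, and hence compact. □

### 4.3. Construction of the objective

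Let $\chi(t)=0$ for $t\le0$ and $\chi(t)=\int_0^te^{-1/\zeta}\,d\zeta$ for $t>0$. This function is convex and $C^\infty$, and its derivatives of every positive order are bounded. A *term of type* $i\in\{1,2\}$, with weight $\mu>0$ and threshold $\tau\in\mathbb R$, is the convex function

$$x\mapsto\mu\,\chi\big(\tau c(x)-2a^i\cdot w(x)\big).$$

It vanishes on $\Phi$. At a point $x\in C$, the term and its gradient vanish exactly when $\xi_i(x)\ge\tau$.

Fix the method, (1.1) or (1.2), and the point $x^0$ of Lemma 4.2. The *trajectory* of $f$ is the sequence generated from $x^0$. It satisfies

$$\nabla h(x^k)=\nabla h(x^{k-1})-\lambda_k\nabla f(\tilde x^k),$$

where $\tilde x^k=x^k$ for (1.1) and $\tilde x^k=x^{k-1}$ for (1.2).

If $f$ is a finite sum of terms, each term contributes to $\nabla h(x^k)-\nabla h(x^{k-1})$ a vector

$$I\,(2a^i\cdot w-\tau c),\qquad\text{where }I\ge0\text{ and }I=0\text{ unless }\xi_i(\tilde x^k)<\tau.\tag{4.4}$$

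Thus (4.3) holds along the trajectory, $\alpha_1$ and $\alpha_2$ are nondecreasing, and $\alpha(x^k)-\alpha(x^{k-1})$ is the sum of the coefficients $I$.

Write $|f|_m=\sum_{l=1}^m\sup_x\|\nabla^lf(x)\|$, and fix an arbitrarily small $\gamma_0>0$. For (1.2) we require $\gamma_0$ to be so small that $|f|_2\le\gamma_0$ implies both the stepsize condition of IGM and the bound $\alpha(x^k)-\alpha(x^{k-1})\le1$ for all $k$.

A finite sum of terms $f$ is *admissible* if $|f|_2<\gamma_0$, its trajectory converges to a point $\hat x(f)\in C$ at which $f$ vanishes, and

$$\eta(f):=\sup_k|\mathcal E(x^k)|<\eta.$$

The trajectory and its limit then lie in $\mathcal W$. The zero function is admissible.

**Lemma 4.3.** *Let $f$ be admissible, and let $i\in\{1,2\}$, $R'\ge R$, $m\ge2$, and $\gamma>0$. By adding finitely many terms of type $i$ to $f$, one can obtain an admissible $g$ with $|g-f|_m\le\gamma$ and $\alpha(\hat x(g))>R'$.*

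*Proof.* Let $\mathcal N\subset C$ be a compact neighborhood of $\mathcal W_{R'}$, and let $\bar c=\max_{\mathcal N}c$. Choose $\varepsilon>0$ with

$$\varepsilon\bar c\,(R'+1)<\tfrac12(\eta-\eta(f)).\tag{4.5}$$

Choose $r_0>0$ such that every closed ball of radius $r_0$ centered in $\mathcal W_{R'}$ lies in $\mathcal N$, and such that on each of these balls the oscillations of $\xi_1$ and $\xi_2$ are at most $\varepsilon$ and that of $\alpha$ is at most $1$. By Lemma 2.2(i), there is $\delta>0$ such that $z\in\mathcal N$ and $D_h(z,x)\le\delta$ imply $\|x-z\|\le r_0/2$.

Finally, choose a vector $d$ with $c(d)=w_2(d)=0$ and $w_1(d)>0$. We take it so short that $\|d\|\le r_0/2$ and $D_h(x+d,x)<\delta$ for all $x\in\mathcal W_{R'}$. For these $x$,

$$\xi_l(x+d)\ge\xi_l(x)+\Delta\quad(l=1,2),\qquad\Delta:=2w_1(d)/\bar c>0.$$

*Adding one term.* Let $g$ be admissible with $\hat x:=\hat x(g)\in\mathcal W_{R'}$, and put $z=\hat x+d$. Let $g'$ be the sum of $g$ and a term of type $i$ with threshold $\xi_i(z)$ and weight $\mu$. Since $g(\hat x)=0$, we have $g'(z)=0$, so $z$ minimizes $g'$. Denote the trajectory of $g'$ by $\{x^k\}$.

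Take $k_0$ large, and then $\mu$ small. By continuous dependence on the objective, $x^0,\dots,x^{k_0}$ are as close as we wish to the corresponding iterates for $g$, and $x^{k_0}$ is as close as we wish to $\hat x$. In particular $D_h(z,x^{k_0})<\delta$.

By Lemma 2.1, $D_h(z,x^k)<\delta$ for all $k\ge k_0$. These iterates therefore stay in the closed ball $U$ of radius $r_0$ around $\hat x$. By Lemma 2.2(ii) they converge to a point $\hat x'\in U$ with $g'(\hat x')=0$. Hence

$$\xi_i(\hat x')\ge\xi_i(\hat x)+\Delta,\qquad\alpha(\hat x')\le R'+1.\tag{4.6}$$

Let $k>k_0$, and consider a term of $g'$, of type $l$ and threshold $\tau$, whose coefficient in (4.4) is positive. Then $\xi_l(\tilde x^k)<\tau\le\xi_l(z)$, and both $\tilde x^k$ and $z$ lie in $U$. It follows that

$$|2a^l\cdot w(x)-\tau c(x)|=c(x)\,|\xi_l(x)-\tau|\le\varepsilon\bar c\qquad(x\in U).$$

Convexity of $h^*$ gives

$$\langle x^{k-1},\nabla h(x^k)-\nabla h(x^{k-1})\rangle\le\mathcal E(x^k)-\mathcal E(x^{k-1})\le\langle x^k,\nabla h(x^k)-\nabla h(x^{k-1})\rangle.$$

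Combining these inequalities with (4.4), we obtain

$$|\mathcal E(x^k)-\mathcal E(x^{k-1})|\le\varepsilon\bar c\,\big(\alpha(x^k)-\alpha(x^{k-1})\big)\qquad(k>k_0).$$

Therefore, for any prescribed $\varepsilon'>0$, we can choose $k_0$ so that for all sufficiently small $\mu$,

$$\eta(g')\le\eta(g)+\varepsilon\bar c\,\big(\alpha(\hat x')-\alpha(\hat x)\big)+\varepsilon'.\tag{4.7}$$

*Repeating the step.* Start from $f$ and add terms in this way as long as the limit point has $\alpha\le R'$. Since $\xi_i$ is bounded on $\mathcal N$, (4.6) bounds the number of repetitions by an integer $n_0$ that does not depend on $\varepsilon'$ or on the weights. Take $\varepsilon'=(\eta-\eta(f))/(2n_0)$.

The increments of $\alpha$ in (4.7) telescope to at most $R'+1$. By (4.5), every function $g$ produced satisfies $\eta(g)<\eta$. Taking the weights small enough, we also keep $|g|_2<\gamma_0$ and $|g-f|_m\le\gamma$. All these functions are thus admissible, and the process stops at one with $\alpha(\hat x(g))>R'$. □

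*Proof of Theorem 4.1.* We construct admissible functions $g_0=0,g_1,g_2,\dots$. At stage $j\ge1$, let $i=1$ if $j$ is odd and $i=2$ otherwise, and let $l$ be the other index.

The function $g_{j-1}$ has finitely many terms of type $l$. By Lemma 4.2(ii), there is $R_j\ge R$ such that their gradients vanish on $\mathcal W\setminus\mathcal W_{R_j}$. Obtain $g_j$ from $g_{j-1}$ by Lemma 4.3, with type $i$, with $R'=j(R_j+1)$ and $m=j+1$, and with a tolerance $\gamma_j\le2^{-j}$ restricted further below.

The trajectory of $g_j$ lies in $\mathcal W$, and $\alpha_l$ increases only at steps with $\alpha(\tilde x^k)\le R_j$. Hence $\alpha_l\le R_j+1$ along the whole trajectory. It follows that, for some index $k_j$,

$$\alpha(x^{k_j})>j,\qquad\alpha_l(x^{k_j})<\alpha(x^{k_j})/j.\tag{4.8}$$

These strict inequalities persist under sufficiently small uniform perturbations of $\nabla g_j$. We choose the later tolerances so that $\sum_{j'>j}\gamma_{j'}$ is within this margin. This imposes only finitely many restrictions on each tolerance.

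Since $g_j(0)=0$, the sequence $\{g_j\}$ converges, with all its derivatives, to a nonnegative $C^\infty$ convex function $f$. This function vanishes on $\Phi$ and satisfies $|f|_2\le\gamma_0$. Each iterate for $f$ is the limit of the corresponding iterates for $g_j$, so the trajectory of $f$ lies in $\mathcal W$. It is bounded and satisfies (4.8) for every $j$. By Lemma 4.2(iii), it has a limit point in $Z_1$ and a limit point in $Z_2$, so it does not converge.

To make $X_*$ compact, add to $f$ a small positive multiple of $\chi(\sqrt{1+\|x\|^2}-2)$. This function vanishes on the unit ball, so the trajectory is unchanged. □

## 5. Convergence together with the uniform efficiency estimate

### 5.1. The estimate forces finiteness

Theorem 4.1 leaves open the possibility that a kernel that is infinite on the boundary might be convergent and still have efficiency $1$. We now exclude this.

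**Proposition 5.1.** *Let $K$ be a nonelementary standard cone and let $\overline C$ be $K$ or a compact base of $K$. Every kernel with efficiency $1$ is finite on a nonempty relatively open subset of $\Sigma$.*

*Proof.* Fix $\bar x\in C$. Subtracting a linear function from $h$, assume that $\nabla h(\bar x)=0$. Put

$$V(u)=\sup_{x\in C}\langle\nabla h(x),u-x\rangle\ge0.$$

We first show that $V$ is finite on $\overline C$. Let $u\in\overline C$ and $x\in C$ with $\langle\nabla h(x),u-x\rangle>0$. Take $f=\varepsilon\langle\nabla h(x),u-\cdot\,\rangle_+$ and $\lambda_1=1/\varepsilon$. One step of IPA leads from $\bar x$ to $x$. For small $\varepsilon$, Definition 2.2 then gives $\langle\nabla h(x),u-x\rangle\le H(u,\bar x)$.

Since $V$ is finite and lsc, Baire's theorem yields a nonempty relatively open set $\Sigma_0\subset\Sigma$ and a constant $V_0$ with $V\le V_0$ on $\Sigma_0$. Suppose that $h(u)=+\infty$ for some $u\in\Sigma_0$.

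*A plane section.* Use the coordinates of section 4.1 at $u$. There are vectors $d_1,d_2$ such that $\lambda u+sd_1+\gamma d_2\in K$ if and only if $\lambda,\gamma\ge0$ and $\lambda\gamma\ge s^2$. In the semidefinite case, take for $d_1$ a suitable symmetric matrix supported on the entries $(1,m)$ and $(m,1)$, and for $d_2$ the matrix with a single entry $1$ at $(m,m)$. In the Lorentz case, give $d_1$ the components $(0,(t_i,0,\dots,0),0)$ and $d_2$ the components $(0,0,t_i)$.

Cut this three-dimensional cone by $\lambda=1$ if $\overline C=K$, and by the hyperplane of the base otherwise. We obtain a plane $\Pi$ through $u$ that meets $C$, such that $\overline C\cap\Pi$ is bounded by a parabola or an ellipse. Near $u$ this curve lies in $\Sigma_0$.

Move the origin to $u$, and choose orthonormal coordinates in $\Pi$ such that $\overline C\cap\Pi$ lies in the upper half-plane. For some $\theta_0\in(0,\pi/2)$ and all $\theta\in(0,\theta_0]$, the ray of polar angle $\theta$ meets $\overline C$ in a segment $[0,v_\theta]$ with $v_\theta\in\Sigma_0$. The points $v_\theta$ are bounded and tend to $0$ with $\theta$. Let $x^0=v_{\theta_0}/2$.

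*A chain of projections.* Fix $\theta\in(0,\theta_0)$ and a positive integer $J$. For $1\le i\le J$ put

$$\theta_i=\theta_0-i(\theta_0-\theta)/J,\qquad n_i=(-\sin\theta_i,\cos\theta_i).$$

Let $z^0=x^0$, and let $z^i$ minimize $D_h(\cdot,z^{i-1})$ over $\{x\in\Pi\mid\langle n_i,x\rangle\le0\}$. Then $z^i\in C$ has polar angle $\theta_i$. As linear functions on $\Pi$, we have $\nabla h(z^i)-\nabla h(z^{i-1})=-I_in_i$ for some $I_i>0$. By (2.1),

$$\ell_{z^i}(v)-\ell_{z^{i-1}}(v)=D_h(z^i,z^{i-1})-I_i\langle n_i,v\rangle\qquad(v\in\Pi).\tag{5.1}$$

Summing (5.1) at the point $v=v_{\theta/2}/2\in C$ gives

$$\|v\|\sin(\theta/2)\sum_iI_i\le D_h(v,x^0).$$

Thus $\sum_iI_i$ is bounded independently of $J$. Summing (5.1) at $v=0$ gives

$$\ell_{z^J}(0)-\ell_{x^0}(0)=\sum_iD_h(z^i,z^{i-1})\le\sum_iI_i\langle n_i,z^{i-1}\rangle=O(1/J).$$

Choose $J$ so that this quantity is at most $1$, and write $z=z^J$. Then

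$$\langle\nabla h(z),z\rangle\ge h(z)-\ell_{x^0}(0)-1.$$

Let $z'=z/2$. We have $\langle\nabla h(z'),v_\theta-z'\rangle\le V_0$, and $v_\theta-z'$ is a multiple of $z'$ by a factor at least $1$. Hence $\langle\nabla h(z'),z'\rangle\le V_0$. With $g=\nabla h(z)-\nabla h(z')$, it follows that

$$\langle g,z'\rangle\ge\tfrac12\big(h(z)-\ell_{x^0}(0)-1\big)-V_0.$$

As $\theta\to0$ we have $z\to0$, so $h(z)\to+\infty$ by lower semicontinuity. We can therefore fix $\theta$ and $J$ such that

$$\langle g,z'\rangle>\max\{H(u,x^0),0\}.\tag{5.2}$$

*Realization by IPA.* For small $\varepsilon>0$ let

$$f_\varepsilon=\delta_\Pi+\sum_{i=1}^J\varepsilon^i\langle n_i,\cdot\rangle_++\varepsilon^{J+1}\langle g,\cdot\rangle_+,$$

and take $\lambda_i=\varepsilon^{-i-1/2}$ for $i\le J$ and $\lambda_{J+1}=\varepsilon^{-J-1}$. The point $u=0$ minimizes $f_\varepsilon$ with value $0$, and $f_\varepsilon(x^0)\le1$.

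We claim that the iterates of IPA satisfy $x^i\to z^i$ for $i\le J$ and $x^{J+1}\to z'$ as $\varepsilon\to0$. In $\lambda_if_\varepsilon$, the first $i$ penalty terms vanish at $z^i$ and have coefficients tending to infinity, while the remaining coefficients tend to zero. By induction, Lemma 2.3 applies with

$$\Psi=\delta_\Pi+I_i\langle n_i,\cdot\rangle_++D_h(\cdot,z^{i-1}),$$

whose unique minimizer is $z^i$. At the last step, the first $J$ penalty terms vanish at $z'$. The lemma then applies with $\Psi=\delta_\Pi+\langle g,\cdot\rangle_++D_h(\cdot,z)$, whose unique minimizer is $z'$. This proves the claim. Consequently,

$$H(u,x^0)\ge\sigma_{J+1}f_\varepsilon(x^{J+1})\ge\langle g,x^{J+1}\rangle\to\langle g,z'\rangle,$$

contrary to (5.2). Thus $h$ is finite on $\Sigma_0$. □

### 5.2. Elementary cones and the classification

With only one Lorentz factor, convergence holds without condition (1.3).

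**Proposition 5.2.** *Let $K$ be elementary, let $\overline C$ be $K$ or a compact base of $K$, and let $h$ be a kernel with $\operatorname{dom}h=\overline C$. Every bounded sequence generated by IPA or IGM converges. In particular, $h$ is convergent if $D_h(u,\cdot)$ is level bounded for each $u\in\overline C$.*

*Proof.* Suppose that $y\ne y'$ are limit points, and let $v$ be their midpoint. Both $y$ and $y'$ lie in $X_*$. The sequences $\ell_{x^k}(y)$ and $\ell_{x^k}(y')$ are nondecreasing and bounded above by $h(y)$ and $h(y')$. Hence $\ell_{x^k}$ converges on $[y,y']$ to an affine function $\ell$. The function $\phi=h-\ell$ is nonnegative and strictly convex on this segment.

Call $\theta>0$ *allowed at $y$* if $v+\theta(x-y)\in\overline C$ for all $x\in\overline C$ near $y$. For such $\theta$,

$$\ell_{x^k}(v)+\theta\big(h(x^k)-\ell_{x^k}(y)\big)=\ell_{x^k}\big(v+\theta(x^k-y)\big)\le h\big(v+\theta(x^k-y)\big).$$

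Passing to the limit along a subsequence converging to $y$, and using the continuity of $h$ on $\overline C$, we get

$$\theta\phi(y)\le\phi(v).\tag{5.3}$$

The same holds at $y'$.

The equation of a base places no restriction on $\theta$. Neither does a half-line coordinate, since either $v_i>0$ or $v_i=y_i=0$. Denote the Lorentz component by a subscript $L$. If there is no such component, or if $v_L$ is zero or interior, then every $\theta$ is allowed at both points, and $\phi(y)=\phi(y')=0$.

In the remaining case $v_L$ spans an extreme ray. Then $y_L=tv_L$ and $y'_L=t'v_L$ with $t,t'\ge0$ and $t+t'=2$. If $t>0$, the value $\theta=1/t$ is allowed at $y$, because the Lorentz component of $v+\theta(x-y)$ is $x_L/t$. If $t=0$, every $\theta$ is allowed. In both cases (5.3) gives $\phi(y)\le t\phi(v)$, and likewise $\phi(y')\le t'\phi(v)$.

Thus $\phi(y)+\phi(y')\le2\phi(v)$ in all cases, contrary to strict convexity. The last assertion holds because $D_h(u,x^k)$ is nonincreasing for $u\in X_*$. □

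**Theorem 5.1.** *Let $K$ be a standard cone and let $\overline C$ be $K$ or a compact base of $K$. For every nondecreasing unbounded $\omega\ge1$, the set $C$ has a convergent kernel with efficiency $\omega$. Moreover, the following are equivalent:*

(a) *$C$ has a convergent kernel that is finite on $\overline C$;*

(b) *$C$ has a convergent kernel with efficiency $1$;*

(c) *$K$ is a product of half-lines and at most one Lorentz cone.*

*Proof.* The first assertion is Theorem 3.2. Statement (a) implies (b) by (2.4). If (c) fails, Proposition 5.1 and Theorem 4.1 show that no kernel with efficiency $1$ is convergent, so (b) implies (c).

Assume (c). Write $x_i$ for the half-line coordinates and $(t,v,\gamma)$ for the Lorentz component, if there is one. On $\overline C$ let

$$h(x)=\tfrac12\|x\|^2-\sum_i\sqrt{x_i}-(t\gamma-\|v\|^2)^{1/4}.$$

This function is continuous and strongly convex on $\overline C$, and differentiable on $C$. At each boundary point its directional derivative toward an interior point is $-\infty$, so it is a kernel. Since $D_h(u,x)\ge\frac12\|u-x\|^2$, it is convergent by Proposition 5.2. This proves (a). □
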